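# Sampled-Data Observer Estimates by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Karafyllis, Ahmed-Ali and Giri on sampled-data observers for forward complete, locally Lipschitz systems. The theorem assumes a continuous-time observer with an exponential, fading-memory Input-to-Output Stability estimate and an output predictor with a one-sided growth bound. It concludes that exponential convergence and robustness to noise survive sampling, under an explicit restriction on the sampling period. Our proof truncates the signal that the predictor passes to the observer and shows, in two estimates, that the truncation never acts. It gives the original constants and requires neither continuity nor coercivity of the error measure. The same argument proves the companion theorem for quadratic error measures and linear outputs, and it lowers the guaranteed noise gain in the main theorem.

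## 1. Introduction

An observer designed for continuous measurements needs a substitute for the output when only samples are available. One may hold the last innovation constant [7], let it decay exponentially [1], or integrate a model of the output between samples [6]. Karafyllis, Ahmed-Ali and Giri [5] introduced a predictor that contains these three choices. Their main result, Theorem 2.1 in [5], is an explicit Input-to-Output Stability (IOS) estimate for the resulting observer. It holds under an IOS assumption on the continuous-time observer, a growth assumption on the predictor and a bound on the sampling period.

The difficulty in such results is a circularity: the estimation error is bounded in terms of the prediction error, and conversely. Karafyllis and Kravaris [6] handle it with a small-gain theorem for hybrid systems, and small-gain analysis is also used for delay systems in [2]. The simplest earlier proof of the theorem of [5] that we know is the original one. It bounds each error by an exponentially weighted running supremum of the other, substitutes one bound into the other, takes a further supremum and absorbs the unknown term (estimates (4.4)–(4.8) there). It then uses coercivity and a second substitution to continue the solution.

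In this note the loop is cut before anything is estimated. We project the predicted output onto a ball around the true output and drive the observer with the projection. The observer error then obeys the desired bound whatever the predictor does. That bound keeps the prediction inside the ball, so the projection has changed nothing. The argument has the following features:

(i) Each of the two assumed inequalities is applied once, with an explicitly bounded input. No inequality has to be solved for an unknown supremum, and no first-crossing argument takes the place of that step.

(ii) Global existence comes with the estimates, without continuity or coercivity of the error measure.

(iii) Other radii of the ball give the second theorem of [5] and a noise gain for the first theorem that does not depend on the chosen convergence rate.

Modifying an equation and then showing that the modification is inactive is a classical device from the method of lower and upper solutions; see [3]. Circular reasoning for Lipschitz interconnections is also justified, by other means, in the theory of assume-guarantee contracts [8]. The observer, the assumptions, the sampling conditions and the integration of the prediction error from the last sample all come from [5]. Our contribution is to replace the small-gain computation by truncation.

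Section 2 states the results and Section 3 illustrates them on a scalar system. The proofs are in Section 4, and Section 5 concludes.

**Notation:**

* $\Re_+:=[0,+\infty)$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and a prime for transposition. For symmetric positive definite $P$, $|\eta|_P:=\sqrt{\eta'P\eta}$.
* $L^\infty_{loc}(\Re_+;D)$ is the set of measurable, locally bounded maps from $\Re_+$ to $D$. For such a map, $\|\xi\|_t:=\sup_{0\le s\le t}|\xi(s)|$, with the supremum taken over all points.
* A *$T$-schedule* is a sequence $0=t_0<t_1<\dots$ with $t_k\to+\infty$ and $t_{k+1}-t_k\le T$ for all $k$.

## 2. Main Results

The plant is

$$\dot x=f(x,u),\qquad x\in\Re^n,\quad u\in U\subseteq\Re^m, \tag{2.1}$$

with a smooth output map $h:\Re^n\to\Re^p$. It is assumed forward complete: its solutions exist on $\Re_+$ for all initial states and all $u\in L^\infty_{loc}(\Re_+;U)$. Given sampling times $t_k$ and measurement noise $\xi$, the observer of [5] is

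$$\dot z=F(z,w,u):=f(z,u)+g(z,w,u)\big(w-h(z)\big), \tag{2.2}$$

$$\dot w=\nabla h(z)f(z,u)-K(z,w,u)\big(w-h(z)\big),\qquad t\in[t_k,t_{k+1}), \tag{2.3}$$

$$w(t_k)=h(x(t_k))+\xi(t_k). \tag{2.4}$$

Here $z\in\Re^n$ is the state estimate and $w\in\Re^p$ is the predicted output. The maps $f$, $g$, $K$ take values in $\Re^n$, $\Re^{n\times p}$, $\Re^{p\times p}$ and are continuous. On bounded sets they are bounded, and Lipschitz in the variables other than $u$, uniformly in $u$. (Boundedness is automatic for closed $U$. Its only role is to ensure the local solvability that [5] takes for granted.)

We use one standard result [4, Section I.5]. Suppose that the right-hand side of a differential equation is measurable in time and, on bounded sets, bounded and uniformly Lipschitz in the state. Then each initial value has a unique maximal solution on an interval $[0,t^*)$, and this solution is unbounded if $t^*<+\infty$. The same holds with the resets (2.4), since a bounded time interval contains finitely many of them.

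**(H)** *There are functions $V,W:\Re^n\times\Re^n\to\Re_+$ and constants $\omega>0$, $\gamma,L\ge0$, $q\in\Re$ with two properties. First, for all $x,z\in\Re^n$, $w\in\Re^p$, $u\in U$,*

$$\big(w-h(x)\big)'\Big(\nabla h(z)f(z,u)-\nabla h(x)f(x,u)-K(z,w,u)\big(w-h(z)\big)\Big)\le LV(z,x)+q|w-h(x)|^2. \tag{2.5}$$

*Second, for all initial states and all $u\in L^\infty_{loc}(\Re_+;U)$, $v\in L^\infty_{loc}(\Re_+;\Re^p)$, the solution of $\dot x=f(x,u)$, $\dot z=F(z,v,u)$ exists on $\Re_+$ and satisfies, for all $t\ge 0$,*

$$V(z(t),x(t))\le e^{-\omega t}W(z(0),x(0))+\gamma\sup_{0\le s\le t}\Big(e^{-\omega(t-s)}|v(s)-h(x(s))|^2\Big). \tag{2.6}$$

**Theorem 2.1:** *Assume (H), and let $T>0$ and $\sigma\in(0,\omega]$ satisfy*

$$2\gamma LJ<1,\qquad\text{where } J:=\int_0^Te^{(2q+\sigma)s}ds. \tag{2.7}$$

*Put $\Omega:=(1-2\gamma LJ)^{-1}$. For all $x(0),z(0)\in\Re^n$, $u\in L^\infty_{loc}(\Re_+;U)$, $\xi\in L^\infty_{loc}(\Re_+;\Re^p)$ and every $T$-schedule, the unique solution of (2.1)–(2.4) exists on $\Re_+$ and satisfies*

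$$V(z(t),x(t))\le\Omega W(z(0),x(0))e^{-\sigma t}+\gamma\Omega e^{\max(0,2qT)}\|\xi\|_t^2,\qquad t\ge0. \tag{2.8}$$

This is Theorem 2.1 of [5], with the same constants. The condition $2\gamma L\int_0^Te^{2qs}ds<1$ listed there holds exactly when (2.7) holds for some $\sigma\in(0,\omega]$. In [5] it is also assumed that $V,W$ are continuous and that $V(z,x)\ge a(|z-x|)$ for some $a$ of class $K_\infty$. The last condition turns (2.8) into a bound on $|z-x|$, but we do not need it to prove (2.8).

The next result treats quadratic error measures and linear outputs.

**Theorem 2.2:** *Let $h(x)=Cx$, $g\equiv R\ne0$ and $K\equiv-qI$, where $C\in\Re^{p\times n}$, $R\in\Re^{n\times p}$, $q\in\Re$. Suppose that a symmetric positive definite matrix $P$ and constants $\omega,L>0$ satisfy, for all $x,\eta\in\Re^n$ and $u\in U$,*

$$\eta'P\big(f(x+\eta,u)-f(x,u)-RC\eta\big)\le-\omega|\eta|_P^2, \tag{2.9}$$

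$$|Cf(x+\eta,u)-Cf(x,u)-qC\eta|\le L|\eta|_P. \tag{2.10}$$

*Put $\kappa:=\sqrt{|R'PR|}$ and let $T>0$ satisfy*

$$L\kappa\int_0^Te^{qs}ds<\omega. \tag{2.11}$$

*Then there are $\sigma,c_1,c_2>0$ such that, for all initial states, inputs and $T$-schedules as in Theorem 2.1, the unique solution of (2.1)–(2.4) exists on $\Re_+$ and satisfies*

$$|z(t)-x(t)|\le c_1e^{-\sigma t}|z(0)-x(0)|+c_2\|\xi\|_t,\qquad t\ge0. \tag{2.12}$$

Condition (2.11) holds for every $T$ if $q\le-L\kappa/\omega$. It reads $T<\omega/(L\kappa)$ if $q=0$, and $T<q^{-1}\ln\big(1+\omega q/(L\kappa)\big)$ in the remaining cases. Hence this is Theorem 2.2 of [5].

The noise gain in (2.8) grows without bound as $2\gamma LJ$ approaches $1$, which suggests that a faster guaranteed rate costs robustness. A different radius in the proof removes this dependence on $\sigma$.

**Proposition 2.3:** *Under the hypotheses of Theorem 2.1, the coefficient of $\|\xi\|_t^2$ in (2.8) can be replaced by $\gamma\Gamma$, where*

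$$\Gamma:=\max\left(1,\ \frac{e^{2qT}}{1-2\gamma L\int_0^Te^{2qs}ds}\right). \tag{2.13}$$

The new coefficient is strictly smaller whenever $\gamma L>0$. If $q+\gamma L\le0$, the identity $e^{2qT}=1+2q\int_0^Te^{2qs}ds$ gives $\Gamma=1$, so the continuous-time gain $\gamma$ is retained.

## 3. Illustrative Example

Take $\dot x=\sin x+u$, $h(x)=x$, $g\equiv3$ and $K\equiv0$. When the observer is driven by an input $v$, the error $\eta=z-x$ satisfies

$$\frac{d}{dt}\eta^2\le-4\eta^2+6|\eta||v-x|\le-2\eta^2+\frac92|v-x|^2.$$

Moreover, $(w-x)(\sin z-\sin x)\le\frac12\eta^2+\frac12|w-x|^2$. Thus (H) holds with $V=W=\eta^2$, $\omega=1$, $\gamma=9/2$ and $L=q=1/2$. For $\sigma=1$ and $T=\ln(6/5)$ we find $J=0.22$ and $\Omega=100$.

In the noiseless case, consider the two bounds

$$|w(t)-x(t)|^2\le22\,\eta^2(0)e^{-t},\qquad \eta^2(t)\le100\,\eta^2(0)e^{-t}.$$

The first implies the second by (2.6), because $1+\frac92\cdot22=100$. The second implies the first by integrating (2.5), because $0.22\cdot100=22$. This is the circle that truncation breaks: it forces the first bound on the signal entering the observer.

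With noise, the coefficient of $\|\xi\|_t^2$ is $540$ in Theorem 2.1 and $54$ in Proposition 2.3.

## 4. Proofs of Main Results

**Proof of Theorem 2.1:** Fix the data. The plant trajectory $x$ is defined on $\Re_+$. Put $W_0:=W(z(0),x(0))$, $d(t):=e^{\max(0,2qT)}\|\xi\|_t^2$ and

$$b(t):=\Omega\big(W_0e^{-\sigma t}+\gamma d(t)\big),\qquad r(t):=\sqrt{d(t)+2LJ\,b(t)}.$$

Thus $b$ is the right-hand side of (2.8). The functions $e^{\sigma t}b(t)$ and $e^{\sigma t}r^2(t)$ are non-decreasing, and $W_0e^{-\sigma t}+\gamma r^2=(\Omega^{-1}+2\gamma LJ)\,b=b$.

Let $\pi(t,\cdot)$ be the nearest-point projection onto the closed ball with center $h(x(t))$ and radius $r(t)$. Keep the predictor (2.3), (2.4), but replace (2.2) by

$$\dot z=F(z,v,u),\qquad v(t):=\pi(t,w(t)). \tag{4.1}$$

The map $\pi$ is measurable in $t$, locally bounded and 1-Lipschitz in $w$. Hence the truncated system has a maximal solution $(z,w)$ on some interval $[0,t^*)$. If $t^*$ is finite, set $v:=h(x)$ from $t^*$ on.

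By construction, $|v-h(x)|\le r$, so $v\in L^\infty_{loc}(\Re_+;\Re^p)$. By (H), $z$ extends continuously to $\Re_+$, and since $\sigma\le\omega$, (2.6) gives

$$V(z(t),x(t))\le W_0e^{-\sigma t}+\gamma r^2(t)=b(t). \tag{4.2}$$

Let $\varepsilon:=w-h(x)$. By (2.5) and (4.2), $\frac{d}{dt}|\varepsilon|^2\le2q|\varepsilon|^2+2Lb$ almost everywhere. For $t<t^*$, integrate this with the factor $e^{-2qt}$ from the last sampling time $t_k\le t$. Since $\varepsilon(t_k)=\xi(t_k)$, $t-t_k\le T$ and $b(t-s)\le e^{\sigma s}b(t)$, we get

$$|\varepsilon(t)|^2\le e^{2q(t-t_k)}|\xi(t_k)|^2+2L\int_0^{t-t_k}e^{2qs}b(t-s)\,ds\le d(t)+2LJ\,b(t)=r^2(t). \tag{4.3}$$

So $w(t)$ lies in the ball, that is, $w=v$ on $[0,t^*)$. Since $z$ and $v$ are locally bounded on $\Re_+$, we have $t^*=+\infty$. Since $w=v$, the pair $(z,w)$ is the unique solution of the original system (2.2)–(2.4), and (4.2) is (2.8). ◁

**Proof of Theorem 2.2:** By (2.11) and continuity, we can choose $\sigma\in(0,\omega)$ with $\mu LJ_1<1$, where $\mu:=\kappa/(\omega-\sigma)$ and $J_1:=\int_0^Te^{(q+\sigma)s}ds$. This time put $d(t):=e^{\max(0,qT)}\|\xi\|_t$ and

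$$b(t):=\frac{|z(0)-x(0)|_P\,e^{-\sigma t}+\mu d(t)}{1-\mu LJ_1},\qquad r(t):=d(t)+LJ_1b(t).$$

Both $e^{\sigma t}b(t)$ and $e^{\sigma t}r(t)$ are non-decreasing. Take the maximal solution of (4.1), (2.3), (2.4) with this radius, and write $\eta:=z-x$, $\varepsilon:=w-Cx$. Then

$$\dot\eta=f(z,u)-f(x,u)-RC\eta+R(v-Cx),\qquad \dot\varepsilon=q\varepsilon+\big(Cf(z,u)-Cf(x,u)-qC\eta\big).$$

As $|R(v-Cx)|_P\le\kappa r$, (2.9) and the Cauchy–Schwarz inequality give $\frac{d}{dt}|\eta|_P\le-\omega|\eta|_P+\kappa r$ almost everywhere. (At a zero of $\eta$, the locally absolutely continuous function $|\eta|_P$ has a minimum, so its derivative is zero if it exists.) Therefore

$$|\eta(t)|_P\le e^{-\omega t}|\eta(0)|_P+\kappa\int_0^te^{-\omega s}r(t-s)\,ds\le e^{-\sigma t}|\eta(0)|_P+\mu r(t)=b(t). \tag{4.4}$$

By (2.10), $|\dot\varepsilon-q\varepsilon|\le Lb$. Integrating from the last sampling time gives

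$$|\varepsilon(t)|\le e^{q(t-t_k)}|\xi(t_k)|+L\int_0^{t-t_k}e^{qs}b(t-s)\,ds\le d(t)+LJ_1b(t)=r(t). \tag{4.5}$$

These bounds exclude escape in finite time. By (4.5), $w=v$, so $(z,w)$ is the solution of the original system. Since $|\cdot|_P$ and $|\cdot|$ are equivalent norms, (4.4) yields (2.12). ◁

**Proof of Proposition 2.3:** In the proof of Theorem 2.1, take instead

$$b(t):=\Omega W_0e^{-\sigma t}+\gamma\Gamma\|\xi\|_t^2,\qquad r^2(t):=2LJ\Omega W_0e^{-\sigma t}+\Gamma\|\xi\|_t^2.$$

The two monotonicity properties and the identity $W_0e^{-\sigma t}+\gamma r^2=b$ still hold, so only the bound $|\varepsilon|\le r$ needs checking. The first inequality in (4.3) gives

$$|\varepsilon(t)|^2\le2LJ\Omega W_0e^{-\sigma t}+\varphi(t-t_k)\|\xi\|_t^2,\qquad \varphi(\tau):=e^{2q\tau}+2\gamma L\Gamma\int_0^\tau e^{2qs}ds.$$

The derivative of $\varphi$ is $2(q+\gamma L\Gamma)e^{2q\tau}$, so $\varphi$ is monotone. By (2.13), $\varphi(0)\le\Gamma$ and $\varphi(T)\le\Gamma$. Hence $\varphi\le\Gamma$ on $[0,T]$, and $|\varepsilon|\le r$. ◁

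## 5. Concluding Remarks

Under the assumptions and sampling restrictions of [5], each of the two theorems of that paper follows from one estimate for the observer and one for the predictor, once the signal between them is truncated. The projection uses the true output and exists only in the proof; the implemented observer is unchanged. The method applies because (2.6) holds for every input and (2.5) holds at every point, so both remain available for the truncated system. We have not enlarged the admissible sampling periods, and we make no claim that they are optimal.
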